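\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage{microtype}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Vdetail}{\mathcal{V}_{\perp}}
\newcommand{\Proj}{\mathcal{P}_{\perp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\LN}{LN}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{The Edge of the Homogeneity Trap: Sharp Orthogonal Collapse at Every Depth and Every SNR}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

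\begin{abstract}
When doubly-stochastic mixing is followed by noise and Layer Normalization, similar inputs can be sent to nearly orthogonal outputs. Liu bounded the output cosine by $\epsilon+8\gamma$ for a single layer with Signal-to-Noise Ratio (SNR) $\gamma\le1/8$. We determine the \textbf{exact worst-case level} of this collapse at every depth $L$ and every SNR: it is $q_L=(1+\gamma^{-2}+\dots+\gamma^{-2L})^{-1}$. In dimension $n$, and for arbitrary mixing matrices, the absolute cosine exceeds $q_L+\epsilon$ with probability at most $C(1+n\epsilon^2)^{3/2}e^{-n\epsilon^2/4}$, where $C$ is an absolute constant. Both the level $q_L$ and the exponent $1/4$ are optimal. In particular, worst-case collapse in depth has a \textbf{sharp threshold at $\gamma=1$}, and the error is of order at most $n^{-1/2}$ at all depths, including at the threshold. The same level holds, with a weaker tail, for residual and non-linear layers that are odd and Lipschitz.
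\end{abstract}

\section{Introduction}
Doubly-stochastic matrices (DSM) make stable mixing layers, for instance in Sinkhorn attention \cite{sander2022}, but they contract the non-constant part of the signal. Liu \cite{liu2026} observed that Layer Normalization (LN) cannot undo this contraction in the presence of noise, and called the effect the Homogeneity Trap. Theorem~1 of \cite{liu2026} states that the normalized outputs $u,v$ of one layer with SNR $\gamma\le1/8$ satisfy $|\ip uv|\le\epsilon+8\gamma$ with probability at least $1-\delta-Ce^{-cn\epsilon^2}$. This leaves open the true dependence on $\gamma$, the behavior at larger SNR, and the effect of depth. We settle all three.

Other results on collapse in depth treat noiseless dynamics, for Softmax attention \cite{dong2021}, Sinkhorn attention \cite{lapenna2026} and hyper-connections \cite{li2026}. Scalar recursions for correlations come from the mean-field theory of networks with \textit{random} weights \cite{poole2016,schoenholz2017,pretorius2018}, and \cite{joudaki2022} gives finite-width bounds that do not deteriorate with depth for random weights with batch normalization. Our weights are \textit{arbitrary}. With a single repeated matrix, our dynamics is a noisy power iteration, for which \cite{hardt2014,dorsch2018} prove alignment with leading eigenspaces when the noise is small relative to a spectral gap. We bound alignment from above and assume no gap, symmetry or weight tying.

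\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{Depth-Uniform Bound:} For every depth and SNR we prove
\[
\Prob\big(|\ip{u_L}{v_L}|\ge q_L+\epsilon\big)\le C(1+n\epsilon^2)^{3/2}e^{-n\epsilon^2/4}
\]
(Theorem~\ref{thm:main}). For one layer, $8\gamma$ becomes $\gamma^2/(1+\gamma^2)$. At low SNR we also give a bound with small explicit constants.
\item \textbf{Optimality:} A family of positive DSMs attains the level $q_L$ for every $L$ and $\gamma$, and shows that the exponent $1/4$ cannot be increased (Theorem~\ref{thm:sharp}).
\item \textbf{Non-linear Layers:} The level $q_L$ and the threshold $\gamma=1$ persist for all odd Lipschitz layers (Theorem~\ref{thm:nonlinear}).
\end{itemize}
The main difficulty is that errors cannot be added layer by layer. At $\gamma=1$ the recursion for $q_L$ has derivative one at its fixed point, and for $\gamma>1$ a layer can amplify noise. We show instead that each injection of noise is offset by the next normalization. The tail bound then follows by the method of self-normalized processes \cite{delapena2004}, once the product of the normalizers is localized.

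\section{Preliminaries and Assumptions}

\subsection{The Model}
We stack the layer of \cite{liu2026}. Throughout, $n\ge6$, and norms are Euclidean or operator norms. Let $\Proj=I-\frac1n\mathbf 1\mathbf 1^\top$ be the projection onto the detail subspace $\Vdetail=\mathbf 1^\perp$, and let $\LN(y)=\sqrt n\,\Proj y/\|\Proj y\|$. A DSM $M$ commutes with $\Proj$, and its norm on $\Vdetail$ is its second singular value $\sigma_2(M)$.

\begin{assumption}[Noisy Normalized Network]\label{as:net}
Two fixed inputs $x_0,x_0'\in\R^n$ pass through fixed DSMs $M_1,\dots,M_L$ according to
\[
x_\ell=\LN(M_\ell x_{\ell-1}+\xi_\ell),\qquad x'_\ell=\LN(M_\ell x'_{\ell-1}+\xi'_\ell),
\]
where all $\xi_\ell,\xi'_\ell$ are independent with law $\mathcal N(0,\frac{\nu^2}{n}I_n)$. For $\ell\ge1$ we write $u_\ell=x_\ell/\sqrt n$ and $v_\ell=x'_\ell/\sqrt n$.
\end{assumption}

\begin{assumption}[SNR at Most $\gamma$]\label{as:snr}
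Let $\bar\nu=\E\|\Proj\xi_1\|$. The number $\gamma>0$ satisfies
\[
\|M_1\Proj x_0\|,\ \|M_1\Proj x'_0\|\le\gamma\bar\nu,\qquad \sqrt n\,\sigma_2(M_\ell)\le\gamma\bar\nu\quad(2\le\ell\le L).
\]
\end{assumption}

For $L=1$ this is the SNR of \cite{liu2026}. The second condition imposes the same bound on every signal that can reach a later layer.

\begin{remark}[Normalized Units]
Put
\[
d=n-1,\qquad N=n-5,\qquad \Gamma=\gamma\sqrt{d/N}.
\]
Project onto $\Vdetail\cong\R^d$ and divide by $\nu\sqrt{N/n}$. Since $\bar\nu\le\nu\sqrt{d/n}$, the first trajectory becomes
\begin{equation}\label{eq:chain}
y_\ell=s_\ell+g_\ell/\sqrt N,\qquad u_\ell=y_\ell/\|y_\ell\|,\qquad s_{\ell+1}=A_{\ell+1}u_\ell,
\end{equation}
with standard Gaussian $g_\ell\in\R^d$, a fixed $s_1$ with $\|s_1\|\le\Gamma$, and matrices with $\|A_\ell\|\le\Gamma$. The second trajectory $v_\ell$ has signals $s'_\ell$ and the same matrices. We write $a_\ell=\|s_\ell\|$, $b_\ell=\|s'_\ell\|$ and $r_\ell=\|y_\ell\|$. The $\sigma$-field generated by the noise of the first $\ell$ layers is $\F_\ell$.
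\end{remark}

\subsection{One-Layer Estimates}
A real random variable $\zeta$ has \textit{proxy} $V$ if $\E e^{\lambda(\zeta-\E\zeta)}\le e^{\lambda^2V/2}$ for all $\lambda\in\R$. In the next two lemmas, $y=s+g/\sqrt N$ with $s\in\R^d$ arbitrary and $g$ standard Gaussian. They are proved in Appendices~\ref{app:proj} and~\ref{app:inverse}.

\begin{lemma}[Normalized Gaussian Vector]\label{lem:proj}
Let $u=y/\|y\|$.
\begin{enumerate}
\item[(i)] $\E u=\kappa s$ for some $0\le\kappa\le(1+\|s\|^2)^{-1/2}$.
\item[(ii)] For every $w\in\R^d$, the variable $\ip wu$ has proxy $\|w\|^2/N$.
\item[(iii)] For every $1$-Lipschitz $h$, the variable $h(u)$ has proxy $K_0/N$, with $K_0$ an absolute constant.
\end{enumerate}
\end{lemma}

\begin{lemma}[Inverse Moment]\label{lem:inverse}
Let $H$ be positive semidefinite with $\tr H>4\|H\|$, and let $Q=\ip y{Hy}$. Then $\E Q^{-1}\le(\E Q-4\|H\|/N)^{-1}$.
\end{lemma}

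We have $\E\|y\|^2=\|s\|^2+1+4/N$. Hence, by the case $H=I$, the ratio $T_\ell:=(1+a_\ell^2)/r_\ell^2$ satisfies
\begin{equation}\label{eq:T}
\E[T_\ell\mid\F_{\ell-1}]\le1,\qquad \E[T_\ell^{-1}\mid\F_{\ell-1}]\le1+4/N.
\end{equation}

\subsection{The Collapse Level}
Define
\[
q_L(\gamma)=\Big(\sum_{j=0}^L\gamma^{-2j}\Big)^{-1},\qquad q_\infty(\gamma)=\max(0,1-\gamma^{-2}).
\]
In the proofs, $q_\ell$ without an argument means $q_\ell(\Gamma)$. These numbers decrease from $q_0=1$ to $q_\infty$ and satisfy
\begin{equation}\label{eq:rec}
q_\ell=\frac{\Gamma^2q_{\ell-1}}{1+\Gamma^2q_{\ell-1}}.
\end{equation}
We also put $\Gamma_+=\max(1,\Gamma)$ and $S_\ell=\sum_{j=0}^\ell\Gamma_+^{2j}$, so that $S_\ell\ge\ell+1$.

\begin{lemma}[Reduction to the Last Layers]\label{lem:window}
\leavevmode
\begin{enumerate}
\item[(i)] $q_L(\Gamma)\le q_L(\gamma)+4/N$ for $1\le L\le\infty$.
\item[(ii)] Let $\Lambda\ge1$, and let $K$ be the largest integer in $[1,L]$ with $S_{K-1}\le\Lambda$. Then $q_K\le q_L+1/\Lambda$. Conditionally on $\F_{L-K}$, the last $K$ layers form a system \eqref{eq:chain} of depth $K$ with the same $\Gamma$.
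\end{enumerate}
\end{lemma}
\begin{proof}
With $z=\gamma^{-2}$, the derivative of $q_L(\gamma)$ in $\ln\gamma^2$ is $\sum_{j\le L}jz^j/(\sum_{j\le L}z^j)^2$. This is at most $1$, because $z^j$ has coefficient $j+1$ in the denominator for $j\le L$. Since $\ln(d/N)\le4/N$, we get (i), and $L=\infty$ follows by taking limits.

For (ii), $q_K\le1/(K+1)$ if $\Gamma\le1$, and $q_K-q_\infty=\Gamma^{-2}/S_K$ if $\Gamma>1$. In both cases $q_K-q_L\le1/S_K$, and either $K=L$ or $S_K>\Lambda$. The last claim holds because every signal has norm at most $\Gamma$.
\end{proof}

\section{Theoretical Analysis of Collapse in Depth}

\subsection{Overlap Dynamics}
We measure the overlap at layer $\ell$ through the layers that remain. Set
\[
B_\ell=\Gamma_+^{-(L-\ell)}A_L\cdots A_{\ell+1},\qquad \beta_\ell=(\Gamma/\Gamma_+)^{L-\ell},
\]
so that $B_L=I$, $\|B_\ell\|\le\beta_\ell\le1$ and $B_\ell A_\ell=\Gamma_+B_{\ell-1}$. For $1\le\ell\le L$ let
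\[
R_\ell=\ip{B_\ell u_\ell}{B_\ell v_\ell},\qquad J_\ell=[-\beta_\ell^2q_\ell,\ \beta_\ell^2q_\ell],\qquad D_\ell=\dist(R_\ell,J_\ell),
\]
and let $D_0=0$. The quantity to be bounded is $D_L=\max(0,|\ip{u_L}{v_L}|-q_L)$. The damping caused by LN is recorded by
\[
\theta_\ell=\big[(1+a_\ell^2)(1+b_\ell^2)\big]^{-1/2},\qquad \Pi_\ell=\prod_{k=1}^\ell\theta_k^{-1},\qquad\Pi_0=1.
\]
Both $\theta_\ell$ and $\Pi_\ell$ are $\F_{\ell-1}$-measurable. Finally, $\bar u_\ell$ and $\bar v_\ell$ denote the means of $u_\ell$ and $v_\ell$ given $\F_{\ell-1}$.

\begin{lemma}[Contraction of the Excess]\label{lem:drift}
The conditional mean $\bar R_\ell=\ip{B_\ell\bar u_\ell}{B_\ell\bar v_\ell}$ satisfies $\dist(\bar R_\ell,J_\ell)\le\theta_\ell D_{\ell-1}$.
\end{lemma}
\begin{proof}
Let $x=|\ip{B_\ell s_\ell}{B_\ell s'_\ell}|/\beta_\ell^2$. Then $x\le a_\ell b_\ell$, so $\theta_\ell(1+x)\le1$ by Cauchy--Schwarz. Lemma~\ref{lem:proj}(i) gives $|\bar R_\ell|\le\theta_\ell\beta_\ell^2x$. Using \eqref{eq:rec},
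\[
|\bar R_\ell|-\beta_\ell^2q_\ell\le\theta_\ell\beta_\ell^2\big(x-q_\ell(1+x)\big)=\theta_\ell\beta_\ell^2\,\frac{x-\Gamma^2q_{\ell-1}}{1+\Gamma^2q_{\ell-1}}.
\]
For $\ell=1$ the right side is at most $0$. For $\ell\ge2$ we have $\beta_\ell^2x=\Gamma_+^2|R_{\ell-1}|$ and $\beta_\ell\Gamma=\Gamma_+\beta_{\ell-1}$, so the right side equals
\[
\theta_\ell\,\frac{\Gamma_+^2}{1+\Gamma^2q_{\ell-1}}\big(|R_{\ell-1}|-\beta_{\ell-1}^2q_{\ell-1}\big).
\]
The fraction is at most $1$, because $1+\Gamma^2q_\infty=\Gamma_+^2$.
\end{proof}

Write $R_\ell=\bar R_\ell+\zeta_\ell+\zeta'_\ell$, where
\[
\zeta_\ell=\ip{B_\ell(u_\ell-\bar u_\ell)}{B_\ell\bar v_\ell},\qquad \zeta'_\ell=\ip{B_\ell u_\ell}{B_\ell(v_\ell-\bar v_\ell)}.
\]
Let $\Delta_\ell$ be $\bar R_\ell$ minus its nearest point in $J_\ell$. By Lemma~\ref{lem:drift},
\begin{equation}\label{eq:step}
D_\ell\le|\Delta_\ell+\zeta_\ell+\zeta'_\ell|,\qquad|\Delta_\ell|\le\theta_\ell D_{\ell-1}.
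\end{equation}
The variable $\zeta_\ell$ is centered given $\F_{\ell-1}$, and $\zeta'_\ell$ is centered given $\F_{\ell-1}$ and $u_\ell$. By Lemma~\ref{lem:proj}(i) and (ii), their respective conditional proxies are
\begin{equation}\label{eq:proxies}
\frac{\beta_\ell^4}{N}\cdot\frac{b_\ell^2}{1+b_\ell^2}\qquad\text{and}\qquad\frac{\beta_\ell^2\|B_\ell u_\ell\|^2}{N}.
\end{equation}
We use these through the inequality
\begin{equation}\label{eq:cosh}
\E\cosh(\mu(c+\zeta))\le\cosh(\mu c)\,e^{\mu^2V/2},
\end{equation}
which holds for real $\mu,c$ and any centered $\zeta$ with proxy $V$.

\begin{lemma}[Balance of Noise and Normalization]\label{lem:balance}
For every $\lambda>0$,
\[
\E\Big[\cosh(\lambda\Pi_LD_L)\exp\big(-\lambda^2\Pi_L^2/N\big)\Big]\le1.
\]
\end{lemma}
\begin{proof}
Put $a_{L+1}=1$. Then $\|B_\ell u_\ell\|\le a_{\ell+1}$ for all $\ell\le L$, since $B_\ell u_\ell=\Gamma_+^{-1}B_{\ell+1}s_{\ell+1}$ for $\ell<L$. Define
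\[
Z_\ell=\cosh(\lambda\Pi_\ell D_\ell)\exp\Big(-\frac{\lambda^2\Pi_\ell^2(1+a_{\ell+1}^2)}{2N}\Big),
\]
and let $\mu=\lambda\Pi_\ell$. The number $a_{\ell+1}$ is determined by $u_\ell$. Applying \eqref{eq:step}--\eqref{eq:cosh} first to $\zeta'_\ell$ and then to $\zeta_\ell$ gives
\begin{align*}
\E[Z_\ell\mid\F_{\ell-1},u_\ell]&\le\cosh\big(\mu(\Delta_\ell+\zeta_\ell)\big)\exp\Big(-\frac{\mu^2}{2N}\Big),\\
\E[Z_\ell\mid\F_{\ell-1}]&\le\cosh(\mu\Delta_\ell)\exp\Big(-\frac{\mu^2}{2N(1+b_\ell^2)}\Big).
\end{align*}
Here $\mu|\Delta_\ell|\le\lambda\Pi_{\ell-1}D_{\ell-1}$ and $\mu^2/(1+b_\ell^2)=\lambda^2\Pi_{\ell-1}^2(1+a_\ell^2)$. So the last bound is at most $Z_{\ell-1}$, and $\E Z_L\le Z_0\le1$.
\end{proof}

\subsection{Finite-$n$ Collapse at Every Depth}
The best choice of $\lambda$ in Lemma~\ref{lem:balance} depends on the random number $\Pi_L$. A union bound over all its possible values would cost a factor that grows with $n$ even when $n\epsilon^2$ is fixed. The next lemma avoids this loss.

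\begin{lemma}[Localization of the Normalizers]\label{lem:local}
Suppose $S:=S_{L-1}\le N/8$. There is a deterministic number $c_*$ such that, for all $x>0$,
\[
\Prob\big(|\ln\Pi_L-c_*|>2x\big)\le8\exp(8S^2/N-x).
\]
\end{lemma}
\begin{proof}
Define deterministic positive definite matrices by
\[
H_L=I,\qquad H_{\ell-1}=A_\ell^\top H_\ell A_\ell+\tau_\ell I,\qquad \tau_\ell=\tr H_\ell/N.
\]
Since $d>N$, we have $\tau_{\ell-1}\ge\tau_\ell\ge1$. Backward induction gives $\|H_\ell\|\le S_{L-\ell}\tau_\ell$, because this bound implies $\|H_{\ell-1}\|\le(\Gamma^2S_{L-\ell}+1)\tau_\ell\le S_{L-\ell+1}\tau_{\ell-1}$.

Let $Q_\ell=\ip{y_\ell}{H_\ell y_\ell}$ and $\bar Q_\ell=\E[Q_\ell\mid\F_{\ell-1}]=\ip{s_\ell}{H_\ell s_\ell}+\tau_\ell$. For $\ell\ge2$,
\[
\bar Q_\ell=\ip{u_{\ell-1}}{H_{\ell-1}u_{\ell-1}}=Q_{\ell-1}/r_{\ell-1}^2.
\]
Also $Q_L=r_L^2$, and $\bar Q_1$ is deterministic. Therefore
\[
X:=\prod_{\ell=1}^L\frac{Q_\ell}{\bar Q_\ell}=\frac1{\bar Q_1}\prod_{\ell=1}^Lr_\ell^2,\qquad\E X=1.
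\]
We have $\|H_\ell\|\le S\tau_\ell\le\tr H_\ell/8$ and $\tau_\ell\le\bar Q_\ell$. So Lemma~\ref{lem:inverse} gives
\[
\E[\bar Q_\ell/Q_\ell\mid\F_{\ell-1}]\le(1-4S/N)^{-1}\le e^{8S/N}.
\]
As $L\le S$, it follows that $\E X^{-1}\le e^{8S^2/N}$. By \eqref{eq:T}, the product $T=\prod_\ell T_\ell$ likewise satisfies $\E T\le1$ and $\E T^{-1}\le e^{4L/N}\le e^{8S^2/N}$.

With primes denoting the second trajectory, $\Pi_L^2=\bar Q_1\bar Q_1'\,XTX'T'$. By Markov's inequality, each of $|\ln X|$, $|\ln T|$, $|\ln X'|$, $|\ln T'|$ exceeds $x$ with probability at most $2\exp(8S^2/N-x)$. Take $c_*=\frac12\ln(\bar Q_1\bar Q_1')$.
\end{proof}

\begin{theorem}[Depth-Uniform Finite-$n$ Bound]\label{thm:main}
Under Assumptions~\ref{as:net} and~\ref{as:snr}, the following hold for all $L\ge1$, $\gamma>0$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] With an absolute constant $C$,
\[
\Prob\big(|\ip{u_L}{v_L}|\ge q_L(\gamma)+\epsilon\big)\le C(1+n\epsilon^2)^{3/2}e^{-n\epsilon^2/4}.
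\]
\item[(b)] If $\Gamma=\gamma\sqrt{(n-1)/(n-5)}$ is less than $1$, then
\[
\Prob\big(|\ip{u_L}{v_L}|\ge q_L(\Gamma)+\epsilon\big)\le2\exp\big(-\tfrac12(1-\Gamma^2)(n-5)\epsilon^2\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1--3 prove (a). Fix $t$ with $8\le t\le\sqrt N$, and put $\Lambda=t\sqrt N/8$, so that $1\le\Lambda\le N/8$.
\begin{enumerate}
\item \textbf{One Scale of the Normalizer:} Let $\mathcal I\subset\R$ be an interval of length $1/t$. Since $\ln(1+2/t)\ge1/t$, we can choose $\lambda$ so that $\ln\Pi_L\in\mathcal I$ implies $z:=\lambda\Pi_L/\sqrt N\in[t/2,\,t/2+1]$. If also $D_L\ge t/\sqrt N$, the variable in Lemma~\ref{lem:balance} is at least $\frac12e^{zt-z^2}\ge\frac12e^{t^2/4-1}$. Hence
\[
\Prob\big(D_L\ge t/\sqrt N,\ \ln\Pi_L\in\mathcal I\big)\le2e^{1-t^2/4}.
\]

\item \textbf{Summation over Scales:} Suppose $S_{L-1}\le\Lambda$. By Lemma~\ref{lem:local} with $x=t^2/2$, the variable $\ln\Pi_L$ lies in a fixed interval of length $2t^2$, except with probability $8e^{-3t^2/8}$. Cover this interval by $\lceil2t^3\rceil$ intervals of length $1/t$. Step 1 gives
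\[
\Prob\big(D_L\ge t/\sqrt N\big)\le\big(8+2e\lceil2t^3\rceil\big)e^{-t^2/4}\le12t^3e^{-t^2/4}.
\]

\item \textbf{Arbitrary Depth:} Apply Step 2, conditionally, to the last $K$ layers given by Lemma~\ref{lem:window}. That lemma gives $q_K\le q_L(\gamma)+4/N+1/\Lambda\le q_L(\gamma)+12/(t\sqrt N)$. So for every $L$,
\begin{equation}\label{eq:explicit}
\Prob\Big(|\ip{u_L}{v_L}|\ge q_L(\gamma)+\frac{t+12/t}{\sqrt N}\Big)\le12t^3e^{-t^2/4}.
\end{equation}
We may assume $\epsilon\le1$. If $\sqrt N\epsilon<10$, then $n\epsilon^2<105$ and (a) is trivial for large $C$. Otherwise choose $t\in[8,\sqrt N\epsilon]$ with $t+12/t=\sqrt N\epsilon$. Then $t^2\ge N\epsilon^2-27\ge n\epsilon^2-32$, and \eqref{eq:explicit} gives (a).

\item \textbf{Low SNR:} If $\Gamma<1$, then $\beta_\ell=\Gamma^{L-\ell}$. The two proxies in \eqref{eq:proxies} are at most $\Gamma^{4(L-\ell)+2}/N$ and $\Gamma^{4(L-\ell)}/N$. Summed over $\ell$, these bounds total at most $V=1/(N(1-\Gamma^2))$. Iterating \eqref{eq:step} and \eqref{eq:cosh} with $\theta_\ell\le1$ gives $\E\cosh(\lambda D_L)\le e^{\lambda^2V/2}$. Markov's inequality with $\lambda=\epsilon/V$ proves (b).\qedhere
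\end{enumerate}
\end{proof}

\textit{Note:} We have not optimized $C$, and part (b) is the form to use at small width. Let $\gamma\le1/8$ and $\epsilon\le1$, and apply (b) with $\epsilon/\sqrt{1-\Gamma^2}\le\epsilon+\Gamma^2$. At every depth,
\[
|\ip{u_L}{v_L}|\le\epsilon+2\Gamma^2\quad\text{with probability at least }1-2e^{-(n-5)\epsilon^2/2}.
\]
Since $2\Gamma^2\le10\gamma^2<8\gamma$, this contains Theorem~1 of \cite{liu2026}, with no tolerance $\delta$. For $n=64$ and $\gamma=1/8$, the additive term drops from $1$ to less than $0.034$.

\subsection{Effective Depth and the Threshold}
The level $q_L(\gamma)$ has three regimes. For $\gamma<1$ it decays geometrically, and $q_L(\gamma)\le\epsilon$ exactly when
\[
L+1\ge\frac{\ln\big(1+(\gamma^{-2}-1)/\epsilon\big)}{\ln\gamma^{-2}}.
\]
For $\gamma=1$ it equals $1/(L+1)$, so the cosine is of order at most $n^{-1/2}$ at every depth $L\ge\sqrt n$. For $\gamma>1$ it stays above $1-\gamma^{-2}$, and Section~\ref{sec:sharp} gives networks that attain it.

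\begin{remark}[The Role of $\sigma_2$]
The effective depth $\ln(1/\epsilon)/\ln(1/\sigma_2)$ of \cite{liu2026} describes the unnormalized product of the matrices. With LN, the worst case depends on $\sigma_2$ only through $\gamma=\sqrt n\,\sigma_2/\bar\nu$. The networks of Section~\ref{sec:sharp} have $\sigma_2\to0$ as $n\to\infty$, and yet for $\gamma>1$ their limiting cosine exceeds $1-\gamma^{-2}$ at every depth.
\end{remark}

\section{Residual and Non-linear Layers}

\subsection{Residual Connections and Gains}
The proof of Theorem~\ref{thm:main} uses only \eqref{eq:chain}. It therefore applies to arbitrary matrices $W_\ell$, with $\|\Proj W_\ell\Proj\|$ in place of $\sigma_2(M_\ell)$, and with first signals $\Proj W_1x_0$ and $\Proj W_1x_0'$. This covers residual blocks $W_\ell=I+M_\ell$ and learned diagonal LN gains.

\subsection{Odd Lipschitz Layers}
Now replace the map $x\mapsto M_\ell x$ in Assumption~\ref{as:net} by a map $f_\ell$. Examples of odd maps are $x+\tanh(Mx)$, and self-attention $M(x)x$ whenever $M(-x)=M(x)$, as happens for scores that are bilinear in $x$.

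\begin{theorem}[Non-linear Collapse]\label{thm:nonlinear}
Suppose $\|\Proj f_1(x_0)\|,\|\Proj f_1(x'_0)\|\le\gamma\bar\nu$. For $\ell\ge2$, suppose that $\Proj f_\ell$ is odd and $(\gamma\bar\nu/\sqrt n)$-Lipschitz on the range of $\LN$. Then, with absolute constants $C,c>0$, for all $L\ge1$ and $\gamma,\epsilon>0$,
\[
\Prob\big(|\ip{u_L}{v_L}|\ge q_L(\gamma)+\epsilon\big)\le C\exp\Big(-\frac{c\,n\epsilon^3}{\epsilon+q_\infty(\gamma)}\Big).
\]
For $\gamma\le1$ the right side is $Ce^{-cn\epsilon^2}$.
\end{theorem}

\begin{proof}
The dynamics is \eqref{eq:chain} with odd $\Gamma$-Lipschitz maps $A_\ell$ on the unit sphere. Such maps satisfy $\|A_\ell(u)\|\le\Gamma$, so Lemma~\ref{lem:window} still applies. We may assume $\epsilon\le1$ and $N\epsilon^3\ge256(\epsilon+q_\infty(\gamma))$. In particular $4/N\le\epsilon/4$ and $4/\epsilon\le\sqrt N$.

By Lemma~\ref{lem:window} with $\Lambda=4/\epsilon$, it suffices to bound $\Prob(|\ip{u_L}{v_L}|\ge q_L+\epsilon/2)$ when $S:=S_{L-1}\le4/\epsilon$. In that case $L\le\sqrt N$. Put $G=\Gamma_+^{L-1}$. Summing the geometric series for $S$ gives
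\begin{equation}\label{eq:G}
G^2\le1+Sq_\infty\le4(\epsilon+q_\infty(\gamma))/\epsilon,\qquad\text{hence}\qquad 2G/\sqrt N\le\epsilon/4.
\end{equation}
Let $U_\ell=\E[u_L\mid\F_\ell]$ and $V_\ell=\E[v_L\mid\F_\ell]$. The numbers $m_\ell=\E\|U_\ell\|^2$ are non-decreasing and at most $1$.
\begin{enumerate}
\item \textbf{Coupling:} For non-zero $y,\tilde y$,
\begin{equation}\label{eq:couple}
\Big\|\frac y{\|y\|}-\frac{\tilde y}{\|\tilde y\|}\Big\|^2\le\frac{\|y-\tilde y\|^2}{\|y\|\,\|\tilde y\|}.
\end{equation}
By \eqref{eq:T}, $\E[r_\ell^{-2}\mid\F_{\ell-1}]\le1$. So by Cauchy--Schwarz, the mean squared distance between two trajectories driven by the same noise grows by a factor of at most $\Gamma^2$ per layer. In particular, for $\ell\ge1$, $U_\ell$ is a $\Gamma_+^{L-\ell}$-Lipschitz function of $u_\ell$, and likewise for $V_\ell$.

\item \textbf{Reflection:} Let $P_\ell=\prod_{k=\ell+1}^Lr_k^{-2}$. Given $\F_{\ell-1}$, run a copy $\tilde u$ from the signal $-s_\ell$ with the same noise. By oddness, its vectors $(\tilde y_k)_{k\ge\ell}$ have the law of $(-y_k)_{k\ge\ell}$. Thus $2U_{\ell-1}=\E[u_L-\tilde u_L\mid\F_{\ell-1}]$. Iterating \eqref{eq:couple} gives $\|u_L-\tilde u_L\|^2\le4a_\ell^2\Gamma^{2(L-\ell)}(P_{\ell-1}\tilde P_{\ell-1})^{1/2}$. By Jensen and Cauchy--Schwarz,
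\begin{equation}\label{eq:reflect}
\Gamma^{-2(L-\ell)}m_{\ell-1}\le\E[a_\ell^2P_{\ell-1}].
\end{equation}

\item \textbf{Telescoping:} We have $a_\ell^2P_{\ell-1}=P_\ell-P_{\ell-1}+P_\ell(T_\ell-1)$ and $\E[P_\ell\mid\F_\ell]\le1$. By \eqref{eq:T},
\[
(\E|T_\ell-1|)^2\le\E T_\ell\cdot\E[T_\ell-2+T_\ell^{-1}]\le4/N.
\]
Sum \eqref{eq:reflect} over $\ell$. Its case $\ell=1$ also gives $\Gamma^{-2L}m_0\le\E P_0$. Therefore
\begin{equation}\label{eq:budget}
\Gamma^{-2L}m_0+\sum_{\ell=1}^L\Gamma^{-2(L-\ell)}m_{\ell-1}\le1+\frac{2L}{\sqrt N}\le3.
\end{equation}
Since $m_\ell\ge m_0$, we get $m_0\le q_L(1+2L/\sqrt N)$. The AM--GM inequality gives $1/q_L\ge L\Gamma^{-(L-1)}$, so $Lq_L\le G$. The same bound holds for $\|V_0\|^2$, and \eqref{eq:G} yields
\begin{equation}\label{eq:mean}
|\ip{U_0}{V_0}|\le q_L+\epsilon/4.
\end{equation}

\item \textbf{Total Variance:} Let $Y=\big(\sum_{\ell=1}^L\Gamma_+^{2(L-\ell)}(\|U_\ell\|^2+\|V_{\ell-1}\|^2)\big)^{1/2}$. By the rearrangement inequality and \eqref{eq:budget},
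\[
\sum_\ell\Gamma_+^{2(L-\ell)}m_{\ell-1}=G^2\sum_\ell\Gamma_+^{-2(\ell-1)}m_{\ell-1}\le G^2\sum_\ell\Gamma_+^{-2(L-\ell)}m_{\ell-1}\le3G^2.
\]
Replacing $m_{\ell-1}$ by $m_\ell$ on the left adds at most $G^2$. The same bounds hold for the second trajectory, so $\E Y^2\le7G^2$ and $\E Y\le3G$.

Reveal $u_1,v_1,u_2,v_2,\dots$ in this order. By Step 1, moving $u_k$ a distance $\delta$, with the later noise fixed, changes each $U_\ell$ with $\ell\ge k$ by at most $\Gamma_+^{L-k}\delta$ in root mean square. So the conditional mean of $Y$ is $\sqrt S\,\Gamma_+^{L-k}$-Lipschitz in $u_k$, and similarly in $v_k$. Applying Lemma~\ref{lem:proj}(iii) to each martingale increment shows that $Y$ has proxy $2K_0S^2/N$. As $G\ge1$,
\[
\Prob(Y>4G)\le\exp\big(-N\epsilon^2/(64K_0)\big).
\]

\item \textbf{Martingale Bound:} In the same order of revelation, the sequence $\ip{U_0}{V_0}$, $\ip{U_1}{V_0}$, $\ip{U_1}{V_1}$, \dots\ is a martingale that ends at $\ip{u_L}{v_L}$. By Step 1 and Lemma~\ref{lem:proj}(iii), its increments have conditional proxies that add up to $K_0Y^2/N$. The exponential supermartingale bound gives
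\[
\Prob\big(|\ip{u_L}{v_L}-\ip{U_0}{V_0}|\ge\epsilon/4,\ Y\le4G\big)\le2\exp\big(-N\epsilon^2/(512K_0G^2)\big).
\]
Together with Step 4, \eqref{eq:G}, \eqref{eq:mean} and $N\ge n/6$, this proves the theorem.\qedhere
\end{enumerate}
\end{proof}

\textit{Note:} Oddness cannot be dropped. A constant layer whose signal has norm $\gamma\bar\nu$ has Lipschitz constant zero, and it produces a cosine near $q_1(\gamma)$ at every depth.

\section{Extremal Networks}\label{sec:sharp}

A single family of matrices shows that Theorem~\ref{thm:main}(a) is sharp in both its level and its exponent.

\begin{theorem}[Optimality]\label{thm:sharp}
Fix $\nu>0$ and let $n\to\infty$ through even integers. The following hold for suitable distinct inputs and entrywise positive DSMs that satisfy Assumption~\ref{as:snr}.
\begin{enumerate}
\item[(a)] For any given $\gamma>0$ and $L\ge1$, we have $\ip{u_L}{v_L}\to q_L(\gamma)$ in probability.
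\item[(b)] For $\gamma=1$ and any given $c>1/4$, there are $L\ge1$ and $\epsilon>0$ such that
\[
\liminf_{n}\frac1n\ln\Prob\big(\ip{u_L}{v_L}\ge q_L(1)+\epsilon\big)>-c\epsilon^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w\in\Vdetail$ have entries $\pm n^{-1/2}$. In every layer use
\[
M=\tfrac1n\mathbf 1\mathbf 1^\top+\sigma ww^\top,\qquad\sigma=\gamma\bar\nu/\sqrt n.
\]
Its entries are $(1\pm\sigma)/n$, so for large $n$ it is a positive DSM with $\sigma_2(M)=\sigma$. Take any inputs with $\ip{x_0}w=\ip{x'_0}w=z_0\sqrt n$, where $z_0\in(0,1]$.

Write $g_\ell/\sqrt N=\eta_\ell w+\rho_\ell\omega_\ell$. Here $\eta_\ell\sim\mathcal N(0,1/N)$, $N\rho_\ell^2\sim\chi^2_{d-1}$, and $\omega_\ell$ is uniform on the unit sphere of $\Vdetail\cap w^\perp$. All these variables are independent. Let $\psi(x)=x/\sqrt{1+x^2}$ and $z_\ell=\ip{u_\ell}w$. For a deterministic sequence $\gamma_n\to\gamma$,
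\begin{gather*}
z_\ell=\psi\big((\gamma_nz_{\ell-1}+\eta_\ell)/\rho_\ell\big),\\
\ip{u_L}{v_L}=z_Lz'_L+\sqrt{(1-z_L^2)(1-z_L'^2)}\,\ip{\omega_L}{\omega'_L}.
\end{gather*}
\begin{enumerate}
\item \textbf{The Level:} Take $z_0=1$. In probability, $\eta_\ell\to0$, $\rho_\ell\to1$ and $\ip{\omega_L}{\omega'_L}\to0$. By induction and the recursion \eqref{eq:rec} with $\gamma$ in place of $\Gamma$, both $z_\ell$ and $z'_\ell$ tend to $\sqrt{q_\ell(\gamma)}$. This proves (a).

\item \textbf{The Exponent:} Take $\gamma=1$, an integer $m\ge3$, and
\[
L=m^2,\qquad z_0=(m+L)^{-1/2},\qquad\epsilon=2/m-2/m^2.
\]
With $k=m+L-\ell$, set $h_\ell=(k-1)^{-1/2}-(k+1)^{-1/2}$. Then $\psi((k+1)^{-1/2}+h_\ell)=k^{-1/2}$. Also $h_\ell\le(k-1)^{-3/2}$, so $\sum_\ell h_\ell^2\le\frac12(m-2)^{-2}$.

Let $\mathcal E$ be the event that $\ip{\omega_L}{\omega'_L}\ge1/m$ and that, for every $\ell$, the numbers $|\eta_\ell-h_\ell|$, $|\eta'_\ell-h_\ell|$, $|\rho_\ell-1|$, $|\rho'_\ell-1|$ are at most $n^{-1/4}$. On $\mathcal E$, both $z_L$ and $z'_L$ equal $m^{-1/2}+o(1)$. Hence $\ip{u_L}{v_L}\ge2/m-1/m^2-o(1)$. For large $n$ this exceeds $q_L(1)+\epsilon$, because $q_L(1)=1/(m^2+1)$.

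The density of $\ip{\omega_L}{\omega'_L}$ is proportional to $(1-x^2)^{(d-4)/2}$. By independence,
\[
\lim_n-\frac1n\ln\Prob(\mathcal E)=\sum_\ell h_\ell^2-\tfrac12\ln(1-m^{-2})\le\big(\tfrac14+O(1/m)\big)\epsilon^2.
\]
Taking $m$ large proves (b).\qedhere
\end{enumerate}
\end{proof}

\section{Conclusion}
The worst-case cosine of a noisy normalized DSM network is $q_L(\gamma)$, up to an error of order at most $n^{-1/2}$ that is uniform in the depth, the SNR and the matrices. As width and then depth grow, collapse is forced for every network exactly when $\gamma\le1$. Two finer questions remain open here: whether the polynomial factor in Theorem~\ref{thm:main}(a) can be removed, and whether Theorem~\ref{thm:nonlinear} holds with the tail $Ce^{-cn\epsilon^2}$ when $\gamma>1$.

\begin{appendices}

\section{Concentration of a Normalized Gaussian Vector}\label{app:proj}

We prove Lemma~\ref{lem:proj}. Let $k=d-3=N+1$. Choose coordinates in which $\sqrt N\,y=(\alpha+g_1,g_\perp)$, where $\alpha=\sqrt N\|s\|$ and $g_\perp\in\R^{d-1}$. With $\psi(x)=x/\sqrt{1+x^2}$, the first coordinate of $u$ is $X=\psi((\alpha+g_1)/\|g_\perp\|)$. Put
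\[
a=\alpha/\sqrt k\le\|s\|,\qquad m=\psi(a),\qquad\bar m=\E X.
\]

\paragraph{Part (i).} The function $\psi$ is odd and increasing, and it is concave on $[0,\infty)$. Hence $0\le\psi(x+h)+\psi(x-h)\le2\psi(x)$ for $x,h\ge0$. (For $h>x$, subadditivity gives $\psi(h+x)-\psi(h-x)\le\psi(2x)\le2\psi(x)$.) Now use the symmetry of $g_1$, the concavity of $z\mapsto\psi(\sqrt z)$, and $\E\|g_\perp\|^{-2}=1/k$:
\[
0\le\bar m\le\E\,\psi(\alpha/\|g_\perp\|)\le m\le\psi(\|s\|).
\]
The other coordinates of $u$ have mean zero, so (i) follows.

\paragraph{Part (ii).} We bound the Stein kernel of $X$. That a bounded Stein kernel gives sub-Gaussian tails is known \cite{ledoux2015,saumard2018}; the work lies in obtaining a bound that is uniform in $s$. In polar coordinates, $X$ has density
\[
p(x)\propto(1-x^2)^{k/2}\int_0^\infty\rho^{k+2}e^{-k\rho^2/2+kax\rho}\,d\rho,\qquad-1<x<1.
\]
Let $\E_t$ denote expectation under the density proportional to $\rho^{k+2}e^{-k\rho^2/2+kt\rho}$ on $(0,\infty)$, and let $\mu(t)=\E_t\rho$. Integration by parts gives
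\[
\mu(t)-t=\tfrac{k+2}k\,\E_t\rho^{-1}.
\]
The right side decreases in $t$, because $\rho$ and $\rho^{-1}$ are negatively correlated. So $\mu'\le1$. By Jensen's inequality $\mu-t\ge1/\mu$, so
\[
\mu(t)\ge\mu_0(t):=\tfrac12\big(t+\sqrt{t^2+4}\big).
\]
Define
\[
\Phi(x)=\frac{p(x)}k-\int_x^1(z-\bar m)p(z)\,dz,\qquad\Psi(x)=\frac{x^3}{1-x^2}+\bar m-a\mu(ax).
\]
Then $\Phi(\pm1)=0$. Since $p'/p=k(a\mu(ax)-x/(1-x^2))$, we have $\Phi'=-p\Psi$. To find the sign of $\Psi$, note that $\bar m\le m$, $0<\mu_0'<1$, and
\[
\frac{m^2}{1-m^2}=a^2,\qquad a\mu_0(am)=m(1+a^2),\qquad a\mu_0(-am)=m.
\]
\begin{itemize}
\item If $x\le-m$ or $0\le x\le m$, then $x^3/(1-x^2)\le a^2x$, while $a\mu_0(ax)\ge a\mu_0(am)-a^2(m-x)=m+a^2x$. So $\Psi(x)\le0$.
\item If $-m\le x\le0$, then $x^3\le0$ and $a\mu_0(ax)\ge m$. So $\Psi(x)\le0$.
\item If $x\ge m$, then $\Psi'(x)\ge x^2/(1-x^2)-a^2\ge0$.
\end{itemize}
Thus $\Phi$ is first non-decreasing and then non-increasing, and so $\Phi\ge0$. For $\lambda\ne0$, integration by parts gives
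\[
\frac1\lambda\E\big[(X-\bar m)e^{\lambda X}\big]=\int_{-1}^1e^{\lambda x}\int_x^1(z-\bar m)p(z)\,dz\,dx\le\frac1k\E e^{\lambda X}.
\]
Integrating in $\lambda$ shows that $X$ has proxy $1/k$.

Given $X$, the remaining coordinates of $u$ equal $\sqrt{1-X^2}\,\omega$, with $\omega$ uniform on the unit sphere of $\R^{d-1}$. Its even moments satisfy
\[
\E\omega_1^{2j}=\frac{(2j-1)!!}{(d-1)(d+1)\cdots(d+2j-3)}\le\frac{(2j-1)!!}{k^j}.
\]
So $\E e^{\ip{w_\perp}\omega}\le e^{\|w_\perp\|^2/(2k)}$ for all $w_\perp\in\R^{d-1}$. Conditioning on $X$ now shows that $\ip wu$ has proxy $\|w\|^2/k\le\|w\|^2/N$.

\paragraph{Part (iii).} Extend $h$ to a $1$-Lipschitz function on $\R^d$, and let $\tilde h(y)=h(y/\max(\|y\|,\frac12))$. The inner map is the projection of $2y$ onto the unit ball, so $\tilde h$ is $2$-Lipschitz. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$ \cite[Theorem~5.6]{blm2013}. Therefore $\Prob(|\tilde h(y)-\E\tilde h(y)|>x)\le2e^{-Nx^2/8}$.

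Next, $h(u)=\tilde h(y)$ unless $\|y\|<1/2$, and
\[
\Prob(\|y\|<1/2)\le e^{N/8}\,\E e^{-N\|y\|^2/2}\le e^{N/8}2^{-d/2}\le e^{-N/5}.
\]
Since $|h(u)-\E\tilde h(y)|\le2$ always, we obtain $\Prob(|h(u)-\E\tilde h(y)|>x)\le3e^{-Nx^2/20}$ for all $x>0$. A variable with tails $3e^{-x^2/V}$ about some point has proxy at most an absolute constant times $V$ \cite[Proposition~2.5.2 and Lemma~2.6.8]{vershynin2018}. This proves (iii).\qed

\section{Inverse Moment of a Gaussian Quadratic Form}\label{app:inverse}

We prove Lemma~\ref{lem:inverse}. By scaling, assume $\|H\|=1$. Work in an eigenbasis of $H$, with eigenvalues $\lambda_i\in[0,1]$. Put $\tau=\tr H>4$ and $b=N\ip s{Hs}$, so that $N\,\E Q=\tau+b$. For $t\ge0$ we have $1+2t\lambda_i\ge(1+2t)^{\lambda_i}$, and hence
\[
\E e^{-tNQ}=\prod_i(1+2t\lambda_i)^{-1/2}\exp\Big(-\frac{tN\lambda_is_i^2}{1+2t\lambda_i}\Big)\le(1+2t)^{-\tau/2}\exp\Big(-\frac{tb}{1+2t}\Big).
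\]
Integrate over $t\ge0$, substitute $x=2t/(1+2t)$, and use $1-x\le e^{-x}$:
\[
\E(NQ)^{-1}\le\frac12\int_0^1(1-x)^{\tau/2-2}e^{-bx/2}\,dx\le\frac1{\tau+b-4}.
\]
This is the claimed bound.\qed

\end{appendices}

\end{document}
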